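# A SHORT PROOF OF THE STRONG DISCRETE APPROXIMATION THEOREM FOR DIFFERENTIAL INCLUSIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Mordukhovich's theorem that a solution to a differential inclusion in an arbitrary Banach space is a strong $W^{1,2}$-limit of Euler's broken lines. The assumptions are the original ones: near the solution, the right-hand side is bounded, has nonempty compact (possibly nonconvex) values, is Lipschitzian in the state, and is Hausdorff continuous at almost every time, uniformly in the state. The proof rests on one pointwise inequality for the velocity error, which is integrated once. It also yields almost everywhere convergence of the whole sequence of velocities, together with an explicit error bound.

**Keywords:** differential inclusions, Banach spaces, discrete approximations, Euler scheme, strong convergence.

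**Mathematics Subject Classifications:** 34A60, 49M25, 65L20.

## 1 Introduction

This paper concerns the approximation of solutions to differential inclusions by trajectories of the explicit Euler scheme. Error estimates in the uniform norm are well developed in finite dimensions; see Dontchev and Farkhi [3] for convex velocity sets and Sandberg [9] for nonconvex ones. When a cost functional depends on velocities, one also needs the derivatives to converge. Mordukhovich established such a strong approximation in [5] for finite-dimensional spaces and in [6, Theorem 3.1] for all Banach spaces; see also [7, Chapter 6]. There are related results for one-sided Lipschitzian inclusions [2], for the implicit Euler scheme [8], and for integro-differential inclusions [1].

Our subject is [6, Theorem 3.1], the central result of that paper. Its applications to the Bolza problem are not reproved here. The proof in [6] approximates the given velocity by step functions and integrates them to an auxiliary trajectory. It bounds the defect of that trajectory through the averaged modulus of continuity, using a result of [3]. A true discrete trajectory is then built by projection and kept in the domain of the hypotheses by an induction with a discrete Gronwall estimate. A second summation controls the velocities. The later proof in [8] follows a similar plan.

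We compare the discrete velocity directly with the given one at each time. Three observations suffice:

**(a)** The difference quotients of the given solution over mesh intervals converge wherever it is differentiable. Thus neither the density of step functions nor the averaged modulus is needed.

**(b)** If the scheme is told to stop when it leaves the domain of the hypotheses, the error inequality remains valid there with a larger constant. Thus no induction is needed to keep the scheme inside.

**(c)** The accumulated velocity error satisfies a scalar linear differential inequality. One integration therefore controls both states and velocities.

The ingredients are classical. Choosing a nearest admissible velocity and applying a Gronwall estimate goes back to Filippov [4], and our selection rule is the proximal algorithm of [5, 6] with particular target vectors. These targets, the mean velocities over mesh intervals, are a standard choice in discretization, and their convergence in (a) is the familiar "straddle lemma" of calculus. The contribution is the shorter argument obtained by combining (a)–(c).

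Section 2 fixes the setting, and Section 3 contains the whole proof. Section 4, which the proof does not use, compares the accuracy of the construction with that of other discrete trajectories.

## 2 Differential Inclusions and the Euler Scheme

Let $X$ be a Banach space with closed unit ball $\mathbb B$, and let $F\colon X\times[a,b]\rightrightarrows X$. Consider the differential inclusion
$$\dot x(t)\in F(x(t),t)\quad\text{a.e. }t\in[a,b].\tag{2.1}$$
The solution concept and the hypotheses below are those of [6].

**Definition 2.1 (solutions).** *A mapping $x\colon[a,b]\to X$ is a* SOLUTION *to (2.1) if it is differentiable a.e., satisfies (2.1), and obeys the Newton–Leibniz formula $x(t)=x(a)+\int_a^t\dot x(s)\,ds$ for all $t\in[a,b]$, with the Bochner integral.*

For $N\in\mathbb N$ put $h_N:=(b-a)/N$ and $t_j:=a+jh_N$. The discrete counterpart of (2.1) is
$$x_N(t_{j+1})\in x_N(t_j)+h_NF(x_N(t_j),t_j),\qquad j=0,\dots,N-1.\tag{2.2}$$
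We identify a discrete trajectory with its piecewise linear extension to $[a,b]$. Strong convergence refers to the norm
$$\|x\|_{W^{1,2}}:=\max_{t\in[a,b]}\|x(t)\|+\Big(\int_a^b\|\dot x(t)\|^2dt\Big)^{1/2}.$$

Given a solution $\bar x(\cdot)$ to (2.1), we assume the following.

**(H1)** There are an open set $U\supset\bar x([a,b])$ and constants $m_F,\ell_F>0$ such that, for all $x,y\in U$ and $t\in[a,b]$, the set $F(x,t)$ is nonempty and compact, and
$$F(x,t)\subset m_F\mathbb B,\qquad F(y,t)\subset F(x,t)+\ell_F\|x-y\|\mathbb B.$$

**(H2)** For a.e. $t\in[a,b]$, the Hausdorff distance $\operatorname{haus}(F(x,s),F(x,t))$ tends to zero as $s\to t$, uniformly in $x\in U$.

By (H1) and the triangle inequality,
$$\operatorname{dist}(w;F(x,t))\le\|w-v\|+\operatorname{dist}(v;F(y,t))+\ell_F\|x-y\|\tag{2.3}$$
for all $v,w\in X$, $x,y\in U$, and $t\in[a,b]$. In particular, $(x,w)\mapsto\operatorname{dist}(w;F(x,t))$ is continuous on $U\times X$ for each $t$.

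## 3 Strong Approximation by Euler's Broken Lines

**Theorem 3.1 (strong approximation).** *Let $X$ be an arbitrary Banach space, and let $\bar x(\cdot)$ be a solution to (2.1) for which (H1) and (H2) hold. Then for all sufficiently large $N$ there are solutions $x_N(\cdot)$ to (2.2), with values in $U$ and $x_N(a)=\bar x(a)$, such that*
$$\|x_N-\bar x\|_{W^{1,2}}\to0\quad\text{as }N\to\infty.$$
*Moreover, $\dot x_N(t)\to\dot{\bar x}(t)$ for a.e. $t\in[a,b]$.*

**Proof.** Since $\bar x([a,b])$ is a compact subset of the open set $U$, there is $\rho>0$ such that $\|x-\bar x(t)\|\ge\rho$ for all $x\notin U$ and $t\in[a,b]$. Put $L:=\max\{\ell_F,\,m_F/\rho\}$. For each $N$ define
$$w_j:=\frac{\bar x(t_{j+1})-\bar x(t_j)}{h_N},\qquad z_0:=\bar x(a),\qquad z_{j+1}:=z_j+h_Nv_j,\tag{3.1}$$
where $v_j$ is a point of the compact set $F(z_j,t_j)$ nearest to $w_j$ if $z_j\in U$, and $v_j:=0$ if $z_j\notin U$. Let $x_N(\cdot)$ be the broken line with $x_N(t_j)=z_j$. The vectors $v_j$, $w_j$, and (for a.e. $t$) $\dot{\bar x}(t)$ all lie in $m_F\mathbb B$. By the Newton–Leibniz formula,
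$$\|x_N(t)-\bar x(t)\|\le e_N(t):=\int_a^t\|\dot x_N(s)-\dot{\bar x}(s)\|\,ds.$$

We claim that
$$\dot e_N(t)\le Le_N(t)+\delta_N(t)\quad\text{a.e. }t\in[a,b],\tag{3.2}$$
where, for $t\in[t_j,t_{j+1})$,
$$\delta_N(t):=2\|w_j-\dot{\bar x}(t)\|+\operatorname{dist}\big(\dot{\bar x}(t);F(\bar x(t),t_j)\big)+Lm_Fh_N.\tag{3.3}$$
Indeed, $\dot e_N(t)=\|v_j-\dot{\bar x}(t)\|$ a.e. on this interval. If $z_j\notin U$, this is at most $m_F\le L\rho\le L\|z_j-\bar x(t)\|$. If $z_j\in U$, the choice of $v_j$ and (2.3) give
$$\begin{aligned}\|v_j-\dot{\bar x}(t)\|&\le\|w_j-\dot{\bar x}(t)\|+\operatorname{dist}(w_j;F(z_j,t_j))\\&\le2\|w_j-\dot{\bar x}(t)\|+\operatorname{dist}\big(\dot{\bar x}(t);F(\bar x(t),t_j)\big)+L\|z_j-\bar x(t)\|.\end{aligned}$$
In both cases (3.2) follows from $\|z_j-\bar x(t)\|\le m_Fh_N+e_N(t)$. Multiplying (3.2) by $\exp(-L(t-a))$ and integrating from $e_N(a)=0$, we get
$$e_N(b)\le\alpha_N:=\exp(L(b-a))\int_a^b\delta_N(t)\,dt.\tag{3.4}$$

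Next we show that $\alpha_N\to0$. Fix $t\in(a,b)$ at which $\dot{\bar x}(t)$ exists and both (2.1) and (H2) hold, and let $[t_j,t_{j+1})$ be the interval of the $N$th mesh containing $t$. Write
$$\bar x(s)=\bar x(t)+(s-t)\dot{\bar x}(t)+o(|s-t|)$$
at $s=t_{j+1}$ and $s=t_j$, and subtract. This gives $w_j\to\dot{\bar x}(t)$ as $N\to\infty$. The second term in (3.3) is at most $\operatorname{haus}(F(\bar x(t),t),F(\bar x(t),t_j))$, which tends to zero by (H2). Hence $\delta_N\to0$ a.e. The functions $\delta_N$ are measurable by the continuity noted after (2.3), and they are bounded a.e. by $6m_F+Lm_F(b-a)$. Dominated convergence yields $\alpha_N\to0$.

For large $N$ we thus have $\max_t\|x_N(t)-\bar x(t)\|\le\alpha_N<\rho$. So $x_N(\cdot)$ stays in $U$, every $v_j$ belongs to $F(z_j,t_j)$, and (2.2) holds. Since $\|\dot x_N-\dot{\bar x}\|\le2m_F$ a.e., (3.4) gives
$$\|x_N-\bar x\|_{W^{1,2}}\le\alpha_N+\sqrt{2m_F\alpha_N}\to0.$$
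Finally, (3.2) gives $\|\dot x_N(t)-\dot{\bar x}(t)\|\le L\alpha_N+\delta_N(t)\to0$ a.e. $\triangle$

**Remark 3.2 (coarse meshes).** The sequence in [6, Theorem 3.1] is indexed by all $N\in\mathbb N$, although the proof there also constructs it only for large $N$. The finitely many remaining terms may be any solutions to (2.2) starting at $\bar x(a)$, and these exist if $F$ has nonempty values everywhere. Under (H1) and (H2) alone they need not exist. For example, take $X=\mathbb R$, $[a,b]=[0,1]$, $\bar x\equiv0$, and $U=(-\frac14,\frac14)$. For $x\in U$ let $F(x,0)=\{1\}$ and $F(x,t)=\{0\}$ when $t>0$, and let $F(x,t)=\emptyset$ for $x\notin U$. Then (2.2) has no solution starting at $0$ when $N=2$.

**Remark 3.3 (weaker assumptions).** Compactness of the values was used only to select $v_j$. Without it, choose $v_j\in F(z_j,t_j)$ with $\|v_j-w_j\|\le\operatorname{dist}(w_j;F(z_j,t_j))+h_N$ whenever $z_j\in U$, and add $h_N$ to $\delta_N$. The rest of the proof is unchanged. Likewise, (H2) was used only through its consequence
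$$\lim_{s\uparrow t}\operatorname{dist}\big(\dot{\bar x}(t);F(\bar x(t),s)\big)=0\quad\text{for a.e. }t\in(a,b].\tag{3.5}$$
Thus Theorem 3.1 remains true if compactness is deleted from (H1) and (H2) is replaced by (3.5).

## 4 Accuracy of the Approximation

Estimate (3.4) used only (H1). It implies that the construction (3.1) matches the $L^1$ velocity error of any other discrete trajectory in $U$ starting at $\bar x(a)$, up to a constant factor and a term of order $h_N$. In this sense, error bounds obtained from other constructions, such as those discussed in [6, Remark 3.2], carry over to it.

**Proposition 4.1 (comparison with other discrete trajectories).** *Let $\bar x(\cdot)$ be a solution to (2.1) satisfying (H1), and let $x_N(\cdot)$ and $L$ be as in the proof of Theorem 3.1. Let $y_N(\cdot)$ be any solution to (2.2) with nodes in $U$ and $y_N(a)=\bar x(a)$, and put $\beta_N:=\int_a^b\|\dot y_N(t)-\dot{\bar x}(t)\|\,dt$. Then, with $K:=L(b-a)$,*
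$$\int_a^b\|\dot x_N(t)-\dot{\bar x}(t)\|\,dt\le\exp(K)\big[(5+K)\beta_N+2Km_Fh_N\big].$$

**Proof.** Let $u_j\in F(y_N(t_j),t_j)$ be the velocity of $y_N(\cdot)$ on $I_j:=(t_j,t_{j+1})$. Since $w_j$ is the mean of $\dot{\bar x}$ over $I_j$, we have $h_N\|w_j-u_j\|\le\int_{I_j}\|\dot{\bar x}(t)-u_j\|\,dt$. Hence
$$\int_{I_j}\|w_j-\dot{\bar x}(t)\|\,dt\le2\int_{I_j}\|u_j-\dot{\bar x}(t)\|\,dt.$$
For $t\in I_j$ we also have $\|y_N(t_j)-\bar x(t)\|\le\beta_N+m_Fh_N$, so (2.3) gives
$$\operatorname{dist}\big(\dot{\bar x}(t);F(\bar x(t),t_j)\big)\le\|\dot{\bar x}(t)-u_j\|+L(\beta_N+m_Fh_N)\quad\text{a.e. on }I_j.$$
Integrating (3.3) and using these two bounds, we obtain $\int_a^b\delta_N(t)\,dt\le(5+K)\beta_N+2Km_Fh_N$. It remains to apply (3.4). $\triangle$
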